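# Exact mixing rates and infinite autocorrelation times for a particle Markov chain Monte Carlo method in stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Markov chain Monte Carlo samplers are usually tuned and compared through estimated integrated autocorrelation times (IACTs), often on stochastic volatility models. This paper asks whether those IACTs are finite. We study the PMMH+PG sampler of Mendes, Carter, Gunawan and Kohn for their model with $T$ observations, $m$ covariates and inverse gamma priors with $\nu$ degrees of freedom. For every number of particles, the strong mixing coefficient at lag $n$ has exact order $n^{-k/(T+2)}$, where $k=T-1+\nu-m$. With exact likelihoods and exact state draws the order is $n^{-k/2}$. All bounded functions have finite IACT under the particle sampler if and only if $m<\nu-3$. In the original example with 50 covariates, the IACT of the diffusion variance is infinite for every proposal for the parameters. For the factor stochastic volatility model, the variance of a sample mean can fail to decay faster than $n^{-\nu/T}$.

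## 1 Introduction

This article concerns the long-run behaviour of particle Markov chain Monte Carlo (MCMC) in stochastic volatility (SV) models with unknown parameters. It builds on Mendes, Carter, Gunawan and Kohn (2014), referred to below as MCGK.

MCGK combine the particle marginal Metropolis-Hastings (PMMH) and particle Gibbs (PG) methods of Andrieu et al. (2010). They use estimated IACTs both to assign parameters to the two steps and to rank samplers. Their uniform ergodicity theorem requires the ratio of the estimated to the true likelihood to be bounded over the whole parameter space, which fails in their examples. This leaves open whether the IACTs being estimated are finite.

Existing theory does not settle the question. Lindsten et al. (2015) and Andrieu et al. (2018) prove uniform ergodicity of the PG state update for bounded weights, and the former treat the SV model with parameters in a compact set. Lee and Łatuszyński (2014) show that pseudo-marginal chains can lose geometric ergodicity in the tails. Andrieu and Vihola (2015) and Andrieu et al. (2022, 2023) obtain subgeometric bounds for such chains from conditions on the likelihood noise. Deligiannidis and Lee (2018) characterize finite asymptotic variance for independence proposals, and give a sufficient condition when the exact chain has a spectral gap. In our setting the noise is not uniformly controlled and the exact sampler has no spectral gap.

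We determine the mixing rate up to constants, with no truncation of the parameter space. To our knowledge, matching upper and lower rates were not previously available for a particle MCMC sampler of the joint posterior of an SV model. The rate gives a sharp criterion for finite IACTs which depends on neither the number of observations nor the number of particles.

The mechanism is as follows. With $m$ covariates, $m$ residuals can be made nearly zero, so the corresponding log-volatilities can lie at depth $-L$. This region has posterior probability of order $L^{-k}$. Within it, the first log-volatility changes about once in $L^T$ iterations, and each change is of order one. Leaving the region therefore takes about $L^{T+2}$ iterations. The main work is to prove that no other part of the state space gives a slower rate.

For this we use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022) and path comparisons in the manner of Diaconis and Stroock (1991). Random walk behaviour of exact Gibbs samplers in the tails was studied for hierarchical models by Papaspiliopoulos and Roberts (2008).

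Section 2 describes the model and the sampler. Sections 3 and 4 give the results for the univariate and factor models, and Section 5 discusses their scope. The supplement contains the proofs.

## 2 The PMMH+PG sampling scheme for a stochastic volatility model

### 2.1 Model and target distribution

The univariate model of MCGK is
$$y_t=z_t'\beta+\exp(h_t/2)\varepsilon_t\qquad(t=1,\dots,T),$$
where $z_t\in\mathbb R^m$ and the $\varepsilon_t$ are independent standard normal variables. The log-volatility is a stationary Ornstein-Uhlenbeck (OU) process. Thus $h=h_{1:T}$ is Gaussian with constant mean $\mu$ and covariances $\sigma^2e^{-\alpha|s-t|}$, where $\sigma^2=\tau^2/(2\alpha)$. We write $\varphi(h)$ for its density.

The priors are also those of MCGK. They are flat for $\beta$ and $\mu$, while $\alpha$ and $\tau^2$ are independent $IG(\nu/2,s_0/2)$ with $\nu,s_0>0$. Put $\eta=(\log_2\sigma,\log_2\alpha)$, $\theta=(\beta,\mu,\eta)$ and $x=(\theta,h)$. The prior density of $\eta$ is
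$$p(\eta)\propto(\sigma\alpha)^{-\nu}\exp\{-s_0/(2\tau^2)-s_0/(2\alpha)\}.\tag{1}$$

Let $r_t=y_t-z_t'\beta$ and $\ell_t=\log r_t^2$, and define
$$\rho(v)=\prod_{t=1}^T\frac{\exp(-v_t/2-e^{-v_t}/2)}{\sqrt{2\pi}},\qquad \omega(d\beta)=\frac{d\beta}{\prod_t|r_t|},\qquad \gamma(x)=\varphi(h)\rho(h-\ell).$$
The posterior distribution is then
$$\pi(dx)\propto p(\eta)\gamma(x)\,\omega(d\beta)\,d\mu\,d\eta\,dh.\tag{2}$$

**Assumption 1.** We have $1\le m\le T-3$. Any $m$ of the vectors $z_t$ are linearly independent, and so are any $m+1$ of the vectors $(z_t',y_t)'$.

The independence conditions hold almost surely for the simulated data of MCGK. They also hold for a constant mean and distinct observations. Lemma S3 shows that $\pi$ is proper.

### 2.2 Sampling scheme

All filters are bootstrap filters with $N\ge2$ particles and multinomial resampling, and trajectories are selected by ancestral tracing. We start the cycle of MCGK at its conditional sequential Monte Carlo (CSMC) step, so that $x$ is a Markov chain.

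**Sampling Scheme 1** ($\mathrm{PMMH}(\alpha,\tau^2)+\mathrm{PG}(\mu,\beta)$).

1. Run CSMC at $\theta$ with reference trajectory $h$, obtaining a likelihood estimate $\widehat Z$. Replace $h$ by a selected trajectory.
2. Draw $\eta'$ from a density $q(\cdot|\theta)$ and put $\theta'=(\beta,\mu,\eta')$. Run a particle filter at $\theta'$, obtaining $\widehat Z'$ and a selected trajectory $h'$. Accept $(\eta',h')$ with probability
$$1\wedge\frac{\widehat Z'\,p(\eta')\,q(\eta|\theta')}{\widehat Z\,p(\eta)\,q(\eta'|\theta)}.$$
3. Draw $(\beta,\mu)$ from its Gaussian conditional distribution given $(\eta,h)$.

The *ideal scheme* uses exact likelihoods, and draws $h$ and $h'$ from their exact conditional distributions. Our lower bounds allow any $q$. The upper bounds use the next assumption.

**Assumption 2.** The proposal is a fixed random walk for $(\log\alpha,\log\tau^2)$ whose increment is a finite mixture of centred, nondegenerate Gaussians.

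## 3 Univariate Example: The Ornstein-Uhlenbeck model with covariates

### 3.1 Measures of inefficiency

Let $X_0,X_1,\dots$ be the stationary chain, and define
$$\Delta(n)=\sup_{|f|,|g|\le1}\big|\mathrm{Cov}\{f(X_0),g(X_n)\}\big|,\qquad \mathrm{IACT}(g)=1+2\sum_{n\ge1}\mathrm{corr}\{g(X_0),g(X_n)\}.$$
The quantity $\Delta(n)$ is four times the strong mixing coefficient.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants. The constants may depend on the data, the prior, $N$, the proposal, and any fixed function under study.

### 3.2 Results

Throughout, $k=T-1+\nu-m$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge2$,*
$$\Delta(n)\asymp n^{-k/(T+2)}\ \text{ for Sampling Scheme 1},\qquad \Delta(n)\asymp n^{-k/2}\ \text{ for the ideal scheme}.$$
*The lower bounds hold without Assumption 2.*

**Theorem 2.** *Suppose that Assumption 1 holds, and consider Sampling Scheme 1 with any $N\ge2$.*

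*(a) If $m<\nu-3$ and Assumption 2 holds, then every bounded function has summable autocovariances and satisfies a $\sqrt n$ central limit theorem.*

*(b) If $m\ge\nu-3$, then for every $q$, each bounded, nondecreasing, nonconstant function of $\tau^2$ has infinite IACT. So does at least one component of $\beta$, provided that the posterior mean of $r_1$ is not exactly zero.*

*(c) If $\nu>4$ and $m\ge\nu-7$, then for every $q$, the parameter $\tau^2$ has finite posterior variance and infinite IACT.*

Since $k>2$, the conclusion of (a) holds for the ideal scheme for all $m$ and $\nu$ allowed here. The infinite IACTs are therefore caused by the particles.

**Remark 1.** Brown, Rosenthal and Zhou (preprint) prove that if a square integrable function of a stationary, ergodic, reversible chain satisfies a $\sqrt n$ central limit theorem, then its asymptotic variance is finite. Under Assumption 2 the iterates of $(\eta,h)$ form such a chain; see Section S2. Hence the functions of $\tau^2$ in (b) and (c) satisfy no $\sqrt n$ central limit theorem.

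Combining PMMH with PG is still much better than using PMMH alone.

**Proposition 1.** *Under Assumption 1, suppose that all of $\theta$ is updated by a fixed nondegenerate Gaussian random walk, using either PMMH or the exact likelihood. Then $\Delta(n)\gtrsim(\log n)^{-k}$ for $n\ge2$.*

**Remark 2.** Table 2 of MCGK has $T=1000$, $m=50$ and $\nu=10$, so the rate for Sampling Scheme 1 is $n^{-959/1002}$. That table reports an estimated IACT of 14.50 for $\tau^2$. The true value is infinite wherever their adaptive proposal is frozen, and for any number of particles. With their prior, bounded functions have finite IACTs for up to six covariates, and this fails from seven onwards.

## 4 Multivariate Example

The factor SV model of MCGK is
$$\boldsymbol y_t=\boldsymbol\beta\boldsymbol f_t+\boldsymbol V_t^{1/2}\boldsymbol\epsilon_t,\qquad \boldsymbol f_t\sim N(0,\boldsymbol D_t),\qquad \boldsymbol\epsilon_t\sim N(0,I).$$
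Here $\boldsymbol D_t$ is diagonal with autoregressive log-variances, and $\boldsymbol V_t=\mathrm{diag}(e^{h_{1,t}},\dots,e^{h_{S,t}})$. Each $h_{s,1:T}$ is an OU process with its exact transition density and parameters $(\mu_s,\alpha_s,\tau_s^2)$.

We use their proper priors, including $IG(\nu/2,s_0/2)$ for $\alpha_s$ and $\tau_s^2$, together with independent Gaussian priors for the $\mu_s$. The posterior is then proper for almost every data set, and we assume that it is proper. A flat prior for $\mu_s$ would make it improper; see Section S5.

The sampler is the one in Section S5 of the supplement to MCGK. It applies Parts 1 and 2 above to each series $s$, with residuals $y_{s,t}-\boldsymbol\beta_s\boldsymbol f_t$. No other step changes $(\alpha_s,\tau_s^2,h_{s,1:T})$. We allow any proposal density that depends on the parameters of series $s$.

**Theorem 3.** *Fix $s$ and $N\ge2$, and let $g$ be bounded, nondecreasing and nonconstant. If $\bar g_n$ is the mean of $g(\tau_s^2)$ over $n$ stationary iterations, then*
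$$\limsup_{n\to\infty}\,n^{\nu/T}\,\mathrm{Var}(\bar g_n)>0.$$
*In particular, $n\,\mathrm{Var}(\bar g_n)$ is unbounded whenever $T>\nu$.*

The exponent $\nu/T$ equals $0.01$ for the values used by MCGK.

## 5 Discussion

In the univariate model, whether IACTs are finite is decided by the number of covariates and the tail of the prior. Adding particles does not change the answer, whereas taking $\nu>m+3$ restores the central limit theorem for bounded functions.

We do not track the constants. For large $T$ we expect the slow region to be too improbable to appear in a run of practical length, so estimated IACTs may still describe mixing in the bulk of the posterior well. In the cases covered by Theorem 2(b) and (c), however, they do not estimate a finite asymptotic variance.

Theorem 3 gives only a lower bound. We have not treated backward simulation, Euler approximations or continuing adaptation of the proposal.

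## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 842–872.

Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25.

Bergman, G. M. (1971). The logarithmic limit-set of an algebraic variety. *Trans. Amer. Math. Soc.* 157.

Brown, A., Rosenthal, J. S. and Zhou, Q. Markov chain CLTs: resolving open problems. Preprint.

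Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.

Lee, A. and Łatuszyński, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. *Biometrika* 101.

Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* 42.

Mendes, E. F., Carter, C. K., Gunawan, D. and Kohn, R. (2014). A flexible particle Markov chain Monte Carlo method. arXiv:1401.1667, revised version.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* 36.

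Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.

# Supplement

Sections S1 and S2 give estimates for the posterior and the transition kernel. Sections S3 and S4 prove the lower and upper bounds, and Section S5 treats the factor model.

We write $|v|$ for the maximum norm and $\operatorname{osc}v=\max_tv_t-\min_tv_t$, and we identify scalars with constant vectors. A prime on a function denotes its value at the primed state. Put
$$d=T-1+\nu,\qquad \bar\sigma=\sigma\vee1,\qquad \Lambda=\bar\sigma\vee|\ell-\mu|,\qquad A_\alpha=(1+1/\alpha)^{T/2},$$
so that $k=d-m$. Let $\kappa=T$ for Sampling Scheme 1 and $\kappa=0$ for the ideal scheme.

## S1 The posterior distribution

The covariance matrix of $h$ has determinant $\sigma^{2T}(1-e^{-2\alpha})^{T-1}$ and eigenvalues at most $T\sigma^2$. This and the definition of $\rho$ give
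$$\varphi(h)e^{|h-\mu|/\sigma}\lesssim\bar\varphi(h):=A_\alpha\sigma^{-T}e^{-2|h-\mu|/\sigma},\qquad \rho(v)\exp\big(\tfrac14\max_te^{-v_t}\big)\lesssim e^{-|v|/2}.\tag{S1}$$
Define $H=\int\bar\varphi(h)e^{-|h-\ell|/8}\,dh$, so that $\int\gamma\,dh\lesssim H$.

**Lemma S1.** *Uniformly in $\ell\in\mathbb R^T$, $\mu$, $\eta$, $R\ge1$ and $\iota\in\{1,2\}$:*

*(a) $H\lesssim A_\alpha\bar\sigma^{-T}e^{-\Lambda/(16\bar\sigma)}$.*

*(b) $\int1\{\Lambda\ge R\}H^\iota p\,d\eta\lesssim(R+|\ell-\mu|)^{-\iota T-\nu}$.*

*(c) $\iint1\{\Lambda\ge R\}H^\iota p\,d\eta\,d\mu\lesssim(R+\operatorname{osc}\ell)^{1-\iota T-\nu}$.*

*Proof.* The exponential in $H$ is the square of $e^{-|h-\mu|/\sigma-|h-\ell|/16}$. One copy is at most $e^{-|\ell-\mu|/(16\bar\sigma)}\lesssim e^{-\Lambda/(16\bar\sigma)}$. The other has integral $\lesssim\sigma^T\wedge1$. This proves (a).

By (1), the measure $A_\alpha^2p\,d\eta$ is finite, and its marginal density for $\log\sigma$ is $\lesssim\sigma^{-\nu}$. With $R'=R\vee|\ell-\mu|$, the integral in (b) is therefore
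$$\lesssim e^{-R'/16}+\int_1^\infty\sigma^{-\iota T-\nu}e^{-R'/(16\sigma)}\frac{d\sigma}\sigma\lesssim(R')^{-\iota T-\nu}.$$
Part (c) follows because $3|\ell-\mu|\ge\operatorname{osc}\ell+|\ell_1-\mu|$. ∎

The next lemma describes the possible values of $\ell$. It is an elementary quantitative case of the logarithmic limit sets of Bergman (1971). Put $m_0=m$, and $m_u=m-1$ for integers $u\ge1$. Let $\mathcal A$ be the set of $a\in\mathbb Z^T$ such that $u=\max_ta_t\ge0$ and at most $m_u$ coordinates of $a$ are below $u$. From now on $u$ denotes $\max_ta_t$.

**Lemma S2.** *There is a constant $C_0$ such that the sets $\Omega_a=\{\beta:|\ell-a|\le C_0\}$, $a\in\mathcal A$, cover almost all of $\mathbb R^m$ and satisfy $\omega(\Omega_a)\asymp e^{-(T-m)u/2}$.*

*Proof.* All residuals satisfy $|r_t|\lesssim1+|\beta|$. By Assumption 1, among any $m+1$ of them one satisfies $|r_t|\gtrsim1+|\beta|$. If $|\beta|$ exceeds a suitable constant $K$, the same holds among any $m$ of them.

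Take $u=0$ if $|\beta|\le K$, and $u=\lceil2\log(1+|\beta|)\rceil$ otherwise. Then $\ell_t\le u+O(1)$ for all $t$, and $\ell_t=u+O(1)$ with at most $m_u$ exceptions. Set $a_t=\lfloor\ell_t\rfloor\wedge u$ at the exceptions and $a_t=u$ elsewhere. This proves the covering.

Given $a$, choose a set $B$ of $m$ indices containing every $t$ with $a_t<u$. Use $(r_s)_{s\in B}$ as coordinates for $\beta$. For each choice of their signs, $\omega$ is a constant multiple of $\prod_{s\in B}d\ell_s\big/\prod_{t\notin B}|r_t|$. This gives the upper bound.

For $t\notin B$ we have $r_t=c_{t0}+\sum_{s\in B}c_{ts}r_s$, and Assumption 1 makes every coefficient nonzero. If $u=0$, take $r_s\in[\delta,2\delta]e^{a_s/2}$ for $s\in B$, with $\delta$ a small constant. If $u\ge1$, some $s^*\in B$ has $a_{s^*}=u$. In that case take $r_{s^*}\in[K',2K']e^{u/2}$, with $K'$ a large constant, and $r_s\in[1,2]e^{a_s/2}$ for the other $s\in B$. In both cases $|r_t|\asymp e^{u/2}$ for all $t\notin B$. This gives the lower bound once $C_0$ is large enough. ∎

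Fix a measurable choice $a(\beta)$ with $\beta\in\Omega_{a(\beta)}$. Lemma S2 gives $\max_t\ell_t\ge-C_0$, and summing over $a$ gives $\omega(\operatorname{osc}\ell\le R)\lesssim R^m$ for $R\ge1$. Hence, for fixed $\lambda>m$ and all $R,L\ge1$,
$$\int(R+\operatorname{osc}\ell)^{-\lambda}d\omega\lesssim R^{m-\lambda},\qquad \int e^{-(\ell_1+L)_+/16}(1+\operatorname{osc}\ell)^{-\lambda}d\omega\lesssim L^{m-\lambda}.\tag{S2}$$
For the second bound, note that either $\ell_1>-L/2$ or $\operatorname{osc}\ell\ge L/2-C_0$.

Define
$$Y=|h-\ell|+\max_te^{\ell_t-h_t}+|h-\mu|/\sigma+1/\alpha+1/\tau^2+(\log\alpha)_+.$$

**Lemma S3.** *The posterior is proper, $\pi(\Lambda\ge R)\lesssim R^{-k}$, and $\pi(e^{cY})<\infty$ for some $c>0$. Moreover $\beta$ has finite variance, and so does $\tau^2$ if $\nu>4$.*

*Proof.* The first two claims follow from Lemma S1(c) and (S2). By Lemma S1(a),
$$\iint H\,d\mu\,d\omega\lesssim A_\alpha\bar\sigma^{1-T}\int e^{-\operatorname{osc}\ell/(48\bar\sigma)}d\omega\lesssim A_\alpha\bar\sigma^{1-T+m}\le A_\alpha.$$
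Thus the posterior density of $\eta$ is $\lesssim A_\alpha p(\eta)$, which gives the claim for $\tau^2$. Using (S1), the same bound shows that for small $c$,
$$\pi(e^{cY})\lesssim\int A_\alpha\exp[c\{1/\alpha+1/\tau^2+(\log\alpha)_+\}]\,p\,d\eta<\infty.$$
Finally, $|\beta|^2\lesssim e^u$ on $\Omega_a$, and $\pi(\Omega_a)\lesssim e^{-(T-m)u/2}(1+\operatorname{osc}a)^{-d}$. The products of these bounds are summable because $T-m\ge3$ and $d>m$. ∎

For $a\in\mathcal A$ and an integer $j\ge0$ with $\operatorname{osc}a\le2^j$, define the *cell* $(a,j)$ and its weight by
$$\{(\eta,h):\eta\in(j,0)+[0,1)^2,\ h\in a+[0,1)^T\},\qquad w(a,j)=e^{-(T-m)u/2}\,2^{-jd}.$$
Cells are disjoint and have unit volume. For $\alpha\ge1$, the eigenvalues of the correlation matrix of $h$ are bounded away from zero. Consequently, on the cell $(a,j)$,
$$p\asymp2^{-j\nu}\quad\text{and}\quad\gamma\asymp2^{-jT}\qquad\text{whenever }|\ell-a|\lesssim1\text{ and }|\mu-u|\lesssim2^j.\tag{S3}$$
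Integrating over $\beta\in\Omega_a$ and $|\mu-u|\le2^j$ shows that the cell has posterior probability $\gtrsim w(a,j)$.

## S2 The transition kernel

Let $M$ be the kernel of Parts 1 and 2 together. Put $V=\widehat Z\prod_t|r_t|$, where $\widehat Z$ comes from CSMC at $x$. For the ideal scheme put $V=\int\gamma\,dh$. In both cases $V\le\sup\rho$.

In Sampling Scheme 1, say that a *renewal* occurs if the proposal is accepted, or if the lineage selected in Part 1 is disjoint from the reference lineage. Without a renewal, $\eta$ and $h_1$ do not change.

**Lemma S4.** *(a) For both schemes, $M$ is $\pi$-reversible. It is a positive operator under Assumption 2.*

*(b) Let $\Phi(x,x')$ be $p\gamma$ times the density of an accepted move from $x$ to $(\eta',h')$. With $V$ and $V'$ generated independently at $x$ and $x'$,*
$$\Phi(x,x')=\gamma\gamma'\,E\left[\frac{p\,q(\eta'|\theta)}{V'}\wedge\frac{p'\,q(\eta|\theta')}{V}\right].$$

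*(c) For Sampling Scheme 1, let $h'$ be the output of $M$. Uniformly in $\ell$ and $\mu$,*
$$\iint p\gamma\,E_x\big[e^{(|h-\ell|+|h'-\ell|)/8};\ \text{renewal}\big]\,d\eta\,dh\lesssim\int H^2p\,d\eta.$$

*Proof.* We use the extended target identity of Andrieu et al. (2010). It says that the joint law of a particle filter and its selected trajectory, weighted by $\widehat Z\prod_t|r_t|$, equals $\gamma(x)\,dh$ times the law of CSMC with reference $h$, up to labelling. Applying it to the filter in Part 2 gives (b). The ideal case of (b) is immediate.

For (a), let $U$ denote the particle system, and let $\tilde f(\theta,U)$ be the mean of $f$ over the selected trajectory. The identity gives $\langle f,Mg\rangle=\langle\tilde f,P\tilde g\rangle$, where $P$ is the reversible pseudo-marginal kernel on $(\theta,U)$. Under Assumption 2, the accepted part of $P$ has symmetric kernel proportional to $q(\eta'-\eta)(p\widehat Z\wedge p'\widehat Z')$. This is a product of positive semidefinite kernels, so $P$ is positive, as in Andrieu and Vihola (2015). For the ideal scheme, take $\tilde f=\pi(f|\theta)$.

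For (c), the reference trajectory gives $V\ge N^{-T}\rho$, where $\rho=\rho(h-\ell)$. Bounding the minimum in (b) by the geometric mean gives
$$\Phi\le N^T\{p\,q(\eta'|\theta)\,p'\,q(\eta|\theta')\}^{1/2}\,\varphi\sqrt\rho\;\varphi'\sqrt{\rho'}.$$
By (S1), accepted moves contribute at most a constant times
$$\iint\{p\,q(\eta'|\theta)H^2\cdot p'\,q(\eta|\theta')H'^2\}^{1/2}d\eta\,d\eta'\le\int H^2p\,d\eta.$$

Next fix a lineage disjoint from the reference, with values $h'$. Its normalized weight at time $t$ is at most $\rho'_t/(\rho_t+\rho'_t)\le(\rho'_t/\rho_t)^{1/2}$, where $\rho_t$ is the $t$th factor of $\rho$. There are at most $N^T$ such lineages. The density of selecting one with values $h'$ is therefore at most $N^T\varphi(h')(\rho'/\rho)^{1/2}$. Multiplying by $p\gamma$ and integrating again gives $\lesssim\int H^2p\,d\eta$. ∎

Let $G$ be conditional expectation given $(\eta,h)$, and let $Q=GMG$. The full kernel is $MG$, and the iterates of $(\eta,h)$ form a reversible chain with kernel $Q$. Under Assumption 2, $Q$ is positive, and it is irreducible and aperiodic because $\Phi>0$. For centred $f,g$ and $n\ge1$,
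$$\mathrm{Cov}\{f(X_0),g(X_n)\}=\langle GMf,Q^{n-1}Gg\rangle.\tag{S4}$$
For a function $f$ of $(\eta,h)$, the Dirichlet form is
$$\mathcal E(f)=\langle f,(I-Q)f\rangle=\tfrac12\iint\pi(dx)M(x,dx')(f-f')^2.$$

## S3 Lower bounds

For large powers of two $L$, put $f_L=(1-|2h_1/L+3|)_+$. This function is positive exactly when $-2L<h_1<-L$, so no two of the $f_L$ are positive at the same point.

**Lemma S5.** *We have $\pi(f_L)\asymp\mathrm{Var}(f_L)\asymp L^{-k}$, $\pi(\tau^2f_L)\gtrsim L^{2-k}$ and $\mathcal E(f_L)\lesssim L^{-k-\kappa-2}$.*

*Proof.* If $h_1\le-L$, then $|h-\ell|\ge(\ell_1+L)_+$. Hence (S1), Lemma S1(c) and (S2) give $\pi(h_1\le-L)\lesssim L^{-k}$.

Consider the cells with $2^j=2L$ and
$$a_1\in[-1.7L,-1.4L],\qquad a_2,\dots,a_m\in[-L,0],\qquad a_t=0\ \ (t>m).$$
There are $\asymp L^m$ of them, each of weight $\asymp L^{-d}$. On them $f_L\ge1/2$ and $\tau^2\ge L^2$. This proves all but the last claim.

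Let $D=|h-\ell|+|h'-\ell|$. Then $|f_L-f_L'|\le2D/L$, and the difference vanishes unless $D\ge(\ell_1+L)_+$. Thus
$$(f_L-f_L')^2\lesssim L^{-2}e^{-(\ell_1+L)_+/16}e^{D/8}.$$
For Sampling Scheme 1 the difference also vanishes without a renewal, so we apply Lemma S4(c) and then Lemma S1(c) with $\iota=2$. For the ideal scheme we use $e^{D/8}\le e^{|h-\ell|/4}+e^{|h'-\ell|/4}$, the invariance of $\pi$, and Lemma S1(c) with $\iota=1$. In both cases, by (S2),
$$\mathcal E(f_L)\lesssim L^{-2}\int e^{-(\ell_1+L)_+/16}(1+\operatorname{osc}\ell)^{-d-\kappa}d\omega\lesssim L^{-k-\kappa-2}.\qquad∎$$

*Proof of the lower bounds in Theorem 1.* Since $1-z^n\le n(1-z)$ on $[-1,1]$, the spectral theorem gives
$$\mathrm{Cov}\{f_L(X_0),f_L(X_n)\}\ge\mathrm{Var}(f_L)-n\mathcal E(f_L).\tag{S5}$$
Take $L$ to be the least power of two above $Cn^{1/(\kappa+2)}$, with $C$ large, and apply Lemma S5. ∎

*Proof of Theorem 2(b) and (c).* Let $g$ be a centred, square integrable function of $\eta$ or of $\beta$. Then $GMg$ equals $Qg$ or $Gg$, respectively. Let $e_g$ be the spectral measure of $Gg$ under $Q$, and put $\mathcal I(g)=\int(1-z)^{-1}e_g(dz)$. By (S4) and Fatou's lemma, $\mathcal I(g)=\infty$ implies $\mathrm{IACT}(g)=\infty$.

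If $\mathcal I(g)<\infty$, then $\langle g,f\rangle^2\le\mathcal I(g)\mathcal E(f)$ for bounded functions $f$ of $(\eta,h)$. At most two of the $f_L$ change in any move, so $\mathcal E(\sum c_Lf_L)\le2\sum c_L^2\mathcal E(f_L)$. Taking finite sums with $c_L=\langle g,f_L\rangle L^{k+T+2}$ gives
$$\sum_L\langle g,f_L\rangle^2L^{k+T+2}\lesssim\mathcal I(g).\tag{S6}$$
We show that this series diverges in each case, using $T+2-k=m+3-\nu$.

For $g=\tau^2-\pi(\tau^2)$, Lemma S5 gives $\langle g,f_L\rangle\gtrsim L^{2-k}$ for large $L$. The terms of (S6) are $\gtrsim L^{m+7-\nu}$, which proves (c).

For a centred function $g(\tau^2)$ as in (b), choose $t_0$ with $g(t_0)>0$. On the event $\{\tau^2<t_0,\ h_1\le-L\}$,
$$L-C_0\le|h-\ell|+\operatorname{osc}h\le Y+2\sigma Y,\qquad\sigma^2\le t_0Y/2.$$
Thus $Y\gtrsim L^{2/3}$ there, and Lemma S3 shows that the event has probability $o(L^{-k})$. Hence $\langle g,f_L\rangle\gtrsim L^{-k}$, and the terms of (S6) are $\gtrsim L^{m+3-\nu}$.

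Finally, $h_1\le-L$ and $Y\le L/2$ imply $|r_1|\le e^{-L/4}$. By Lemma S3 and the Cauchy-Schwarz inequality, $\pi(r_1f_L)$ is exponentially small. If $\pi(r_1)\ne0$, then $g=r_1-\pi(r_1)$ satisfies $|\langle g,f_L\rangle|\gtrsim L^{-k}$, so $\mathcal I(g)=\infty$. The functions with finite $\mathcal I$ form a linear space, so some centred component of $\beta$ has infinite $\mathcal I$. ∎

*Proof of Proposition 1.* Let $E=\{\ell_1\le-L\}$. Then $\pi(E)\to0$, and
$$\pi(E)\ge\pi(h_1\le-2L)-\pi(Y\ge L)\gtrsim L^{-k}.$$
From any state, the probability of proposing a point of $E$ is $\lesssim e^{-L/2}$, and this bounds the Dirichlet form of $1_E$. The chain is reversible, so (S5) applies to $1_E$. Take $L$ to be the least power of two above $C\log n$, with $C$ large. ∎

## S4 Upper bounds

Assumption 2 holds in this section. Lemma S4(b) then gives
$$\Phi\ge q(\eta'-\eta)\,(p\wedge p')\,\gamma\gamma'\,E[1/(V\vee V')].\tag{S7}$$
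Fix a bounded function $f$ of $(\eta,h)$, and put $\mathcal E_{\beta,\mu}(f)=\int\Phi\,(f-f')^2\,d\eta\,dh\,d\eta'\,dh'$. Then
$$\iint\mathcal E_{\beta,\mu}(f)\,d\mu\,d\omega\lesssim\mathcal E(f).$$
Let $F(c)$ be the Lebesgue average of $f$ over the cell $c$. Lemma S6 controls the variation of $F$, and Lemma S7 compares $f$ with $F$.

**Lemma S6.** *For $L\ge1$,*
$$\sum_{(a,j):\,2^j\le L}w(a,j)\{F(a,j)-F(0,0)\}^2\lesssim L^{\kappa+2}\mathcal E(f).$$

*Proof.* Call cells $c=(a,j)$ and $c'=(a',j')$ adjacent if $|a-a'|\le1$ and $|j-j'|\le1$. For $\beta\in\Omega_a$ and $|\mu-u|\le2^j$, the estimates (S3) hold on both cells. Also $V\vee V'\lesssim2^{-j(T-\kappa)}$, by Lemma S1(a) in the ideal case. Thus (S7) gives $\Phi\gtrsim2^{-j(\nu+T+\kappa)}$. Integrating over these $\beta$ and $\mu$ and using Jensen's inequality, we obtain
$$\mathcal D:=\sum w(c)\{F(c)-F(c')\}^2\lesssim L^\kappa\mathcal E(f),$$
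where the sum is over adjacent cells with $2^j,2^{j'}\le L$. It remains to bound the sum in the lemma by a multiple of $L^2\mathcal D$.

For fixed $\vartheta\in(0,1)$, Young's convolution inequality gives, for any finite or infinite sequence $(b_n)$,
$$\sum_{n\ge0}\vartheta^n(b_n-b_0)^2\lesssim\sum_{n\ge1}\vartheta^n(b_n-b_{n-1})^2.\tag{S8}$$

Fix $u\ge0$ and a set $B$ of $m_u$ indices. Let $\mathcal B_j$ be the cube of integer vectors with $u-2^j\le a_t\le u$ on $B$ and $a_t=u$ elsewhere. Every cell arises from such a cube. Let $\bar F_j$ be the mean of $F(a,j)$ over $\mathcal B_j$, and let $w_j$ be the common weight of these cells. Let $\mathcal D_j$ be the part of $\mathcal D$ with $c\in\mathcal B_j\times\{j\}$.

The Poincaré inequality for a discrete cube of side $2^j$ gives
$$w_j\sum_{a\in\mathcal B_j}\{F(a,j)-\bar F_j\}^2\lesssim4^j\mathcal D_j.$$
For $j\ge1$, the cube $\mathcal B_{j-1}$ occupies at least a fixed fraction of $\mathcal B_j$, and $(a,j-1)$ is adjacent to $(a,j)$ for $a\in\mathcal B_{j-1}$. It follows that
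$$w_j\,\#\mathcal B_j\,(\bar F_j-\bar F_{j-1})^2\lesssim4^j\mathcal D_j.$$
Also $w_0\{\bar F_0-F(u,0)\}^2\lesssim\mathcal D_0$.

Since $w_j\,\#\mathcal B_j\asymp w_02^{-j(d-m_u)}$, applying (S8) in $j$ gives
$$\sum_{2^j\le L}\ \sum_{a\in\mathcal B_j}w_j\{F(a,j)-F(u,0)\}^2\lesssim L^2\sum_{2^j\le L}\mathcal D_j.$$
Sum over $u$ and $B$, which counts each term of $\mathcal D$ a bounded number of times. The cells with a given $u$ have total weight $\lesssim e^{-(T-m)u/2}$. Applying (S8) to the chain of adjacent cells $(u,0)$ now replaces $F(u,0)$ by $F(0,0)$, at a further cost $\lesssim\mathcal D$. ∎

For a state $x$, let $j_0=\lfloor\log_2\sigma\rfloor$, and let $j_*$ be the least integer with
$$2^{j_*}\ge(2+2C_0)\max(1,2^{j_0},|\ell-\mu|).$$
Then $2^{j_*}\asymp\Lambda$, and $c(x)=(a(\beta),j_*)$ is a cell. By Lemmas S1(c) and S2,
$$\pi\{x:c(x)=c\}\lesssim w(c).\tag{S9}$$

Put $b=A\log L$ and $\mathcal G=\{\Lambda\le L,\ Y\le b\}$. By Lemma S3 we can fix $A\ge1$ so that $\pi(\mathcal G^c)\lesssim L^{-k}$.

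**Lemma S7.** *For large $L$, $\int_{\mathcal G}\{f-F(c(x))\}^2d\pi\lesssim L^{\kappa+1}\mathcal E(f)$.*

*Proof.* Write $\preceq$ and $\succeq$ for inequalities up to a factor $\exp\{C(\log b)^2\}=L^{o(1)}$. A step of length $O(\log b)$ in $\eta$ has $q\succeq1$.

Fix $(\beta,\mu)$, put $a=a(\beta)$, and let $S(j,i)=(j,i)+[0,1)^2$. Consider a square $S(j_0,i_0)$ containing the $\eta$ of some state in $\mathcal G$. The definitions of $Y$ and $\mathcal G$ give $|j_0|+|i_0|\lesssim b$, so there are $O(b^2)$ such squares. Throughout the square, $\alpha\ge1/(2b)$ and $2^{j_*}\lesssim b\bar\sigma$. Also $2^{j_*}\lesssim L$.

Write the restriction of $p\gamma1_{\mathcal G}$ to this square as $W\xi_0$, where $\xi_0$ is a probability density in $(\eta,h)$. We construct probability densities $\xi_1,\dots,\xi_n$, with $n\lesssim b$ and $\xi_n$ uniform on the cell $(a,j_*)$, such that
$$\Phi\succeq L^{-\kappa}\,W\,\xi_{l-1}\otimes\xi_l\qquad(l=1,\dots,n).\tag{S10}$$
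Telescoping along independent draws from these densities then gives
$$W\int\{f-F(a,j_*)\}^2\xi_0\preceq n^2L^\kappa\mathcal E_{\beta,\mu}(f).$$
Summing over the squares and integrating over $(\beta,\mu)$ proves the lemma.

For the construction, put $p_0=2^{-(j_0+i_0)\nu}$. By (1), $p\lesssim p_0$ on the starting square, and $p\asymp2^{-(j+i)\nu}$ on $S(j,i)$ whenever $i\ge0$ and $2j+i\ge0$.

For $i\ge0$, let $\mathsf U_i$ be uniform on $S(j_*,i)\times(a+[0,1)^T)$. On this set $\gamma\gtrsim2^{-j_*T}$. Lemma S1(a) and the bound $V\le\sup\rho$ give
$$W\preceq p_02^{-j_*T},\qquad V\preceq2^{-j_*(T-\kappa)},$$
where the second bound holds on the starting square and on each $S(j_*,i)$ with $i\ge0$.

*Case 1: $2^{j_0}\ge b^{-3}$.* Here $0\le j_*-j_0\lesssim\log b$. Use the densities $\mathsf U_i$, with $i$ decreasing from $i_0\vee0$ to $0$. Every step has $q\succeq1$, and $p\succeq p_0$ on each new square. By (S7), the first step has $\Phi\succeq2^{-j_*\kappa}p\gamma$. The later steps have $\Phi\succeq p_02^{-j_*(T+\kappa)}$. These bounds give (S10).

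*Case 2: $2^{j_0}<b^{-3}$.* Here $2^{j_*}\lesssim b$. Call a state *flat* if $\sigma<2b^{-3}$ and $|h-\mu|\le2b^{-2}$. The states of $\mathcal G$ in the starting square are flat, so $e^{\ell_t-\mu}\le2b$ for all $t$. Differentiating $\log\rho$ now shows that
$$\rho(h-\ell)\asymp\zeta:=\rho(\mu-\ell)\qquad\text{whenever }|h-\mu|\le1/b.$$
In particular $W\lesssim p_0\zeta$. Since $|\mu-\ell|\le2b$, we also have $e^{-Cb}\le\zeta\lesssim1$.

At any flat state, $V\lesssim\zeta$ with probability at least $1/2$. For CSMC, each of the at most $NT$ Gaussian innovations has standard deviation below $2b^{-3}$, so all particles lie within $1/b$ of $\mu$ with probability tending to one. For the ideal scheme, $V\lesssim\zeta+e^{-b^4/8}\lesssim\zeta$. Thus, between flat states, (S7) gives
$$\Phi\gtrsim q\,(p\wedge p')\,\gamma\gamma'/\zeta.\tag{S11}$$

Put $i_1=i_0\vee(-2j_0)$. Since $\tau^2\ge1/b$ on $\mathcal G$, we have $i_1-i_0\lesssim\log b$. For $l=0,1,\dots$, as long as $2^{j_0+l}<b^{-3}$, let $\xi_{l+1}$ be uniform on
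$$S(j_0+l,\ i_1-2l)\times\big(\mu+[0,2^{j_0+l})^T\big).$$
These sets consist of flat states, and on them $p\succeq p_0$ and $\gamma\gtrsim\zeta\,\xi_{l+1}$. Hence (S11) gives (S10) for all these steps, including the first.

If the last of these squares has second index $i_2$, finish with $\mathsf U_{i_2},\dots,\mathsf U_0$. Each remaining step has $q\succeq1$, $p\wedge p'\succeq p_0$ and $V\vee V'\lesssim1$. On the support of each $\mathsf U_i$ we have $\gamma\succeq1$. Since $W\lesssim p_0\zeta\lesssim p_0$, (S7) gives (S10) for these steps too. ∎

*Proof of the upper bounds in Theorem 1.* We have $\mathrm{Var}(f)\le\pi[\{f-F(0,0)\}^2]$. On $\mathcal G$, use Lemma S7, (S9), and Lemma S6 with $L$ replaced by a constant multiple of $L$. Off $\mathcal G$, use the supremum norm. For all large $L$ this gives the weak Poincaré inequality
$$\mathrm{Var}(f)\lesssim L^{\kappa+2}\mathcal E(f)+L^{-k}\|f\|_\infty^2.\tag{S12}$$

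Let $f$ be centred with $\|f\|_\infty\le2$, and put $v_n=\|Q^nf\|_2^2$. Positivity of $Q$ gives $v_n-v_{n+1}\ge\mathcal E(Q^nf)$. If $v_n>0$, apply (S12) to $Q^nf$ with $L=Cv_n^{-1/k}$ and $C$ large. This gives
$$v_n-v_{n+1}\gtrsim v_n^{1+(\kappa+2)/k}.$$
Hence $v_n^{-(\kappa+2)/k}$ grows at least linearly, and $v_n\lesssim n^{-k/(\kappa+2)}$ uniformly in $f$.

In (S4), move $\lfloor(n-1)/2\rfloor$ powers of $Q$ to the first argument and apply the Cauchy-Schwarz inequality. This gives $\Delta(n)\lesssim n^{-k/(\kappa+2)}$. ∎

*Proof of Theorem 2(a).* The condition $m<\nu-3$ is equivalent to $k>T+2$, so $\Delta(n)$ is summable. A bounded stationary sequence with summable strong mixing coefficients satisfies a $\sqrt n$ central limit theorem, possibly with a degenerate limit (Ibragimov, 1962). ∎

## S5 The factor SV model

*Proof of Theorem 3.* Fix the series $s$ and drop its index. Put $\ell_t=\log(y_{s,t}-\boldsymbol\beta_s\boldsymbol f_t)^2$ and $R=1+|\ell|$. Given all other variables, $(\mu,\eta,h)$ has density proportional to $p_\mu(\mu)p(\eta)\gamma$, where $p_\mu$ is the Gaussian prior.

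Since $R\le(1+|\mu|)(1+|\ell-\mu|)$, Lemma S1(b) gives
$$\iint H^\iota p_\mu\,p\,d\eta\,d\mu\lesssim R^{-\iota T-\nu}\qquad(\iota=1,2).\tag{S13}$$
The set on which $|\mu|\le1$, $\sigma\in[R,2R]$, $\alpha\in[1,2]$ and $h\in\ell-[0,1]^T$ has unnormalized mass $\gtrsim R^{-T-\nu}$. The normalizing constant is therefore $\asymp R^{-T-\nu}$, and this set has conditional probability $\gtrsim1$.

Let $P_L=\pi(\ell_1\le-L)$ and $E_L=\{h_1\le-L,\ \tau^2\ge L^2\}$. The preceding estimates and (S1) give
$$\pi(E_L)\gtrsim P_L,\qquad\pi(e^{|h-\ell|/4})<\infty.\tag{S14}$$
By Lemma S4(c) and (S13), the stationary probability of a renewal from a state with $h_1\le-L$ is
$$\lesssim\pi\big(R^{-T}e^{-(\ell_1+L)_+/8}\big)\lesssim L^{-T}P_{L/2}+e^{-L/16}.\tag{S15}$$

We next show that $P_L\gtrsim L^{-\nu}$. Integrate out the factors, so that $\boldsymbol y_t\sim N(0,\boldsymbol\beta\boldsymbol D_t\boldsymbol\beta'+\boldsymbol V_t)$. Restrict the remaining variables other than $(\mu,\eta,h)$ to a compact set of positive prior probability on which $\boldsymbol\beta_s\ne0$. The covariance matrices remain positive definite even when $e^{h_t}=0$, which is the Heywood case of factor analysis. By compactness, the likelihood is bounded below on $\{\max_th_t\le0\}$. That event has infinite prior mass under a flat prior for $\mu$, which proves the impropriety claimed in Section 4.

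Under the Gaussian prior, the event $\{\max_th_t\le-2L\}$ has prior probability $\gtrsim L^{-\nu}$, as is seen by taking $|\mu|\le1$, $\alpha\in[1,2]$ and $\sigma\in[L,2L]$. Thus $\pi(h_1\le-2L)\gtrsim L^{-\nu}$. The exponential moment in (S14) then gives $P_L\gtrsim L^{-\nu}$.

It follows that $P_{L/2}\le2^{\nu+1}P_L$ for infinitely many powers of two $L$, since otherwise $P_L\lesssim L^{-\nu-1}$ along the powers of two. For these $L$, take $n=\lfloor cL^T\rfloor$ with $c$ small.

If the chain starts in $E_L$, its first renewal occurs from a state with $h_1\le-L$. By (S14), (S15) and a union bound, the probability of starting in $E_L$ and having no renewal in $n$ iterations is at least
$$\pi(E_L)-Cn\big(L^{-T}P_{L/2}+e^{-L/16}\big)\gtrsim L^{-\nu}\asymp n^{-\nu/T}.$$
On this event $\tau^2\ge L^2$ throughout. For large $L$, the mean $\bar g_n$ then exceeds $\pi(g)$ by a fixed positive amount. Therefore $\mathrm{Var}(\bar g_n)\gtrsim n^{-\nu/T}$ along this sequence. ∎
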